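# HOW MUCH OF A REWARD MODEL MUST BE OBSERVED TO IDENTIFY ITS GAIN AT MATCHED KL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward models (RMs) are often selected from static measurements, but they are judged by the policies they produce at a given KL distance. Recent work characterizes when score observations identify the initial effect of optimization, and gives only sufficient conditions at a positive KL distance. We give a necessary and sufficient condition for identifying the gain at every positive distance. On a finite response bank, a nonzero gain is identified only if the evaluation determines the reward up to scale, prompt-wise shifts, and finitely many alternatives. This holds for every target and every semialgebraic evaluation, including any combination of scores, rankings, variances, and correlations. Approximate identification needs much less. For norm-bounded linear rewards, we enclose both endpoints of the sharp identified interval to any accuracy, using a number of gain evaluations that does not grow with the dimension. We also determine how fast this interval can shrink. With bounded features and optimization strength, $k$ score differences leave width $O(k^{-1/2})$, and one further linear observation reduces it to $O(k^{-1})$. Both rates are optimal.

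## 1 INTRODUCTION

In reinforcement learning from human feedback, a policy is optimized against an RM while being kept close to a reference policy. Candidate RMs are usually screened before this step, although neither accuracy nor reward variance gives a full account of the outcome (Wen et al., 2025; Razin et al., 2025).

Anonymous (2027) treats this screening as a problem of partial identification. For linear rewards observed through a matrix $A$, that paper proves that the initial effect is identified exactly when one target direction $b$ lies in the row space of $A$. Otherwise it gives the sharp interval (its Theorems 3.2 and 3.3). At a positive KL distance, it gives an outer bound computed from a cover of the feasible set (its Theorem 4.3). The cover is exponential in the number of unobserved directions, and the bound does not say which observations, or how many, are needed. We address three questions about this finite regime.

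**RQ1: When does a static evaluation identify the gain at matched KL?** Only in degenerate cases. On a finite bank, if the gain is constant on a semialgebraic feasible set, then all but finitely many feasible rewards, up to scale and shifts, have no effect on utility at any optimization strength (Theorem 3.1). For linear observations, the condition $b\in\operatorname{row}(A)$ becomes $\ker A=\{0\}$. In a $d$-dimensional class, one semialgebraic statistic identifies the leading small-KL coefficient, whereas exactly $d-1$ are needed at any positive distance.

**RQ2: Can the sharp interval be found without covering every unobserved direction?** Yes. It is enough to search the directions of largest variance and to treat the others by a closed-form correction (Theorem 4.2). The result contains the earlier cover certificate as a special case and removes its exponential dependence on dimension.

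**RQ3: How many observations make the interval narrow?** Suppose candidates reach KL distance $\rho$ by a bounded strength $T$. For small $\rho$ and $\varepsilon$, width $\varepsilon$ requires $\Theta(T^2/\varepsilon^2)$ score differences in the worst case, or $\Theta(T^2/(\varepsilon\sqrt\rho))$ general linear observations (Theorem 4.3). The lower bounds hold even for adaptive designs that know the target.

Appendix A contains the proofs, and Appendix B discusses related work.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Gibbs policies and matched-KL gain

We use the model of Anonymous (2027). Prompts are drawn from $D_X$, and each reference distribution $\pi_0(\cdot\mid x)$ has finite support. All rewards and features are bounded. The target $r_G$ has within-prompt range at most $B_G$. For a function $f(x,y)$, let $\pi_f\propto\pi_0e^f$ and define

$$U(f)=\mathbb E_x\mathbb E_{\pi_f}[r_G],\qquad K(f)=\mathbb E_xD_{\rm KL}(\pi_f\|\pi_0),\qquad C_f(g,h)=\mathbb E_x\operatorname{Cov}_{\pi_f}(g,h).$$

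Write $V_f(h)=C_f(h,h)$. The reference reward variance is $\|h\|_0^2=V_0(h)$. The directional derivatives of $U$ and $K$ are

$$\partial_hU(f)=C_f(r_G,h),\qquad \partial_hK(f)=C_f(f,h).\tag{1}$$

KL-regularized optimization of $r$ at strength $t$ produces $\pi_{tr}$. Fix $\rho>0$, and let $\mathcal R_\rho$ be the set of rewards for which $K(tr)=\rho$ has a solution $t_r>0$. By (1), the solution is unique. The **matched-KL gain** is

$$G_\rho(r)=U(t_rr)-U(0).$$

Rewards $r$ and $ar+c(x)$ with $a>0$ are **equivalent**, and they have the same gain. A reward is **inert** if $U(tr)=U(0)$ for all $t$.

### 2.2 Static evaluations and feasible sets

The feasible set of an evaluation consists of the candidates in $\mathcal R_\rho$ that would produce the observed result. The gain is **identified** if it is constant on this set.

For a linear class $r_w=w^\top\phi$ with $w\in\mathbb R^d$, put

$$\Sigma=\mathbb E_x\operatorname{Cov}_{\pi_0}(\phi),\qquad b=C_0(r_G,\phi).$$

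Then $\|r_w\|_0^2=w^\top\Sigma w$, and the initial effect of optimization is $b^\top w$. We write $w$ for $r_w$ when convenient. Observations $Aw=e$ and a norm bound $\|w\|_2\le B$ give

$$W=w_0+\{v\in\ker A:\|v\|_2\le R\},\qquad w_0=A^+e,\quad R^2=B^2-\|w_0\|_2^2.\tag{2}$$

## 3 FROM STATIC OBSERVATIONS TO EXACT IDENTIFICATION

In this section there are finitely many prompts, as in any empirical response bank. A reward is then a vector indexed by the pairs $(x,y)$ of positive probability.

### 3.1 A necessary and sufficient condition

A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities. A map is semialgebraic if its graph is. Semialgebraic evaluations include linear score observations, complete orderings, accuracy, moments, Pearson and rank correlations, Best-of-$N$ gains, and any finite combination of these. Their coefficients may depend arbitrarily on $r_G$ and $\rho$.

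Norm-bounded linear classes and ReLU networks of fixed architecture give semialgebraic sets of rewards. The set $\mathcal R_\rho$ is also semialgebraic, because membership means $\mathbb E_x[-\log\pi_0(\arg\max_yr(x,y)\mid x)]>\rho$. All these choices therefore produce semialgebraic feasible sets.

**Theorem 3.1 (Identification at matched KL).** *Fix a finite bank, a target, and $\rho>0$. Let $F\subseteq\mathcal R_\rho$ be semialgebraic. If $G_\rho$ is constant on $F$, then the non-inert rewards in $F$ lie in finitely many equivalence classes. Consequently:*

1. *The gain is identified with value $c\ne0$ if and only if $F$ meets finitely many equivalence classes, each with gain $c$.*
2. *If $F$ is connected, the gain is identified if and only if $F$ lies in one equivalence class or consists of inert rewards.*

No genericity assumption is needed. In particular, effects on different prompts cannot cancel so as to hold a nonzero gain fixed along a semialgebraic curve of inequivalent rewards. The proof uses the functional Schanuel theorem of Ax (1971).

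### 3.2 Consequences for linear reward classes

We assume $\Sigma\succ0$. This only excludes feature combinations that are constant within every prompt.

**Corollary 3.2 (Linear observations).** *Suppose the set $W$ in (2) has $R>0$, lies in $\mathcal R_\rho$, and contains a non-inert reward, for example one with $b^\top w\ne0$. Then $G_\rho$ is identified on $W$ if and only if $\ker A=\{0\}$.*

**Corollary 3.3 (Number of statistics).** *Let $d\ge2$, and suppose $G_\rho$ is not identically zero on $\{w\in\mathcal R_\rho:\|w\|_2\le B\}$. The least $k$ for which a semialgebraic evaluation with values in $\mathbb R^k$ identifies the gain of every candidate in this set is $d-1$.*

In contrast, $G_\rho(w)=\sqrt{2\rho}\,b^\top w/\|r_w\|_0+O(\rho)$ (Anonymous, 2027, Theorem A.4), so the leading coefficient is a single semialgebraic statistic.

### 3.3 Why KL matching and a finite bank matter

Take two prompts, with the target constant on the second, and observe every score on the first. This identifies the gain at every common strength $t$. It does not identify a nonzero matched-KL gain, because the unobserved prompt consumes an unknown share of the KL budget.

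The theorem can fail with infinitely many prompts. Let $x$ be uniform on the unit circle, $y\in\{0,1\}$, $\pi_0(1\mid x)=1/4$, $\phi=yx$, and $r_G=y$. By rotational symmetry, all $w\ne0$ have the same gain. This gain is positive for small $\rho$, since $U(r_w)-U(0)=\frac3{128}\|w\|_2^2+O(\|w\|_2^3)$.

## 4 FROM EXACT IDENTIFICATION TO SHARP INTERVALS

Theorem 3.1 concerns the value of the gain. Two RMs can still be ordered when their ranges of feasible gains are disjoint, so we now study these ranges. The prompt distribution is arbitrary in this section.

### 4.1 A remainder bound at the optimized policy

For $f=t_rr$, define

$$\lambda=\frac{C_f(r_G,f)}{V_f(f)},\qquad D_r(h)=t_r\,C_f(r_G-\lambda f,h).\tag{3}$$

This is the derivative of $G_\rho$ at $r$ (Anonymous, 2027, Equation 85). In a linear class, define $b_\rho(w)$ by $b_\rho(w)^\top v=D_{r_w}(r_v)$. Given $S,T>0$, set

$$\chi=\min\Big\{e^S,\ \sup_{x,y}\frac1{\pi_0(y\mid x)}\Big\},\qquad L=\frac{2e^{7S}B_GT^2}{\sqrt\rho},$$

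where the supremum is over the reference support.

**Theorem 4.1 (Matched-KL remainder bound).** *Suppose $r$ and $r'=r+h$ both reach KL distance $\rho$ by strength $T$, and $Tr$ and $Tr'$ have within-prompt range at most $S$. Then*

$$|G_\rho(r')-G_\rho(r)|\le\tfrac12B_GT\sqrt\chi\,\|h\|_0,\tag{4}$$

$$|G_\rho(r')-G_\rho(r)-D_r(h)|\le L\|h\|_0^2.\tag{5}$$

The remainder is controlled by the variance of the unknown part of the reward. Further observations can therefore reduce it while $\rho$ stays fixed.

### 4.2 The sharp identified interval

Suppose every $w\in W$ reaches $\rho$ by strength $T$, and $Tr_w$ has within-prompt range at most $S$. Since $W$ is compact and connected, $G_\rho(W)$ is an interval $[\ell,u]$. Let $H$ be a Euclidean Lipschitz constant of $G_\rho$ on $W$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma$ compressed to $\ker A$, and put $\sigma_{n+1}=0$. By (4), one may take $H=\frac12B_GT\sqrt{\chi\sigma_1}$. For $0\le j\le n$, let $N_j$ be the span of the first $j$ eigenvectors, and let $P_j$ be the orthogonal projection onto $\ker A\cap N_j^\perp$.

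Choose a finite subset $Z$ of the radius-$R$ ball of $N_j$ such that every point of that ball is within $\delta$ of a point of $Z$ of no larger norm. Define

$$\Gamma(z)=\sqrt{R^2-\|z\|_2^2}\ \|P_jb_\rho(w_0+z)\|_2,$$

$$\hat\ell=\min_{z\in Z}\{G_\rho(w_0+z)-\Gamma(z)\},\qquad \hat u=\max_{z\in Z}\{G_\rho(w_0+z)+\Gamma(z)\}.$$

**Theorem 4.2 (Two-sided bounds on the sharp interval).** *With $\eta=LR^2\sigma_{j+1}$,*

$$\hat\ell-\eta-H\delta\le\ell\le\hat\ell+\eta,\qquad \hat u-\eta\le u\le\hat u+\eta+H\delta.\tag{6}$$

*For every $\varepsilon>0$, one can arrange $\eta\le\varepsilon$ and $H\delta\le\varepsilon$ with*

$$j\le LR^2\operatorname{tr}\Sigma/\varepsilon,\qquad |Z|\le(1+2HR\sqrt j/\varepsilon)^j.$$

At $j=0$, the estimate is $G_\rho(w_0)\pm R\|P_{\ker A}b_\rho(w_0)\|_2$, a finite-KL counterpart of the sharp local interval. At $j=n$, the norm condition on $Z$ is unnecessary, and the outer bounds are those of Anonymous (2027, Theorem 4.3) with exactly evaluated gains.

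That certificate needs at least $(HR/\varepsilon)^n$ cover points for slack $\varepsilon$. Here $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ points suffice in every dimension, provided $LR^2\operatorname{tr}\Sigma$ and $HR$ are bounded. Appendix A.4 gives a sufficient reachability test on the same reduced grid.

**Pairwise comparison.** For two candidates with independent feasible sets, the gain difference ranges exactly over $[\ell_2-u_1,\ u_2-\ell_1]$. Theorem 4.2 encloses each endpoint in an interval of length at most $6\varepsilon$. Unless an endpoint lies within $6\varepsilon$ of zero, it either certifies the ordering or proves that both orderings are feasible.

### 4.3 The optimal number of observations

Normalize the problem so that $B_G\le1$ and $\|\phi(x,y)-\phi(x,y')\|_2\le1$. Let $\mathcal W_T$ consist of the $w$ with $\|w\|_2\le1$ that reach $\rho$ by strength $T$. We may then take $S=T$. The uncertainty left by observing $Aw$ is

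$$\operatorname{wid}(A,w)=\sup\{|G_\rho(w')-G_\rho(w'')|:\ w',w''\in\mathcal W_T,\ Aw'=Aw''=Aw\}.$$

A *score difference* is a row of the form $\phi(x,y)-\phi(x,y')$.

**Theorem 4.3 (Optimal identification rates).** *Let $k\ge1$ and $\xi=T/\sqrt{k\rho}$.*

*(a) There is a matrix $A$ of at most $k$ score differences, depending only on $D_X$, $\pi_0$ and $\phi$, such that every $w\in\mathcal W_T$ satisfies*

$$\operatorname{wid}(A,w)\le\sqrt\rho\,\min\{\sqrt2,\ \sqrt\chi\,\xi\}.$$

*(b) Choose any $w_*\in\mathcal W_T$ consistent with these observations, and append the row $b_\rho(w_*)^\top$ to obtain $A_*$. Then*

$$\operatorname{wid}(A_*,w)\le\sqrt\rho\,\min\{\sqrt2,\ 16e^{7T}\xi^2\}.$$

*(c) Suppose $\rho\le\min\{1,T^2\}/50$. There are a normalized problem with two equiprobable responses per prompt and a candidate $w\in\mathcal W_T$ such that every matrix $A$ with $k$ rows satisfies*

$$\operatorname{wid}(A,w)\ge\tfrac1{1000}\sqrt\rho\,\min\{1,\xi^2\}.$$

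*If the rows are individual scores or score differences, then*

$$\operatorname{wid}(A,w)\ge\tfrac1{30}\sqrt\rho\,\min\{1,\xi\}.$$

Part (c) holds for all $A$ at one fixed candidate, so it also covers adaptive, randomized, and target-directed designs. For $\rho$ as in (c) and $\varepsilon<\sqrt\rho/1000$, the worst-case number of observations needed for width $\varepsilon$ is as follows.

| Observation type | Number needed | Constants depend only on |
|---|---|---|
| Score differences | $\Theta(T^2/\varepsilon^2)$ | an upper bound on $\chi$ |
| Adaptive linear observations | $\Theta(T^2/(\varepsilon\sqrt\rho))$ | an upper bound on $T$ |

On uniform banks with a bounded number of responses per prompt, the first rate holds for all $T$, however large. The extra observation in (b) is a weighted sum of scores that may involve the whole bank. The second rate therefore counts reported statistics, not calls to the RM.

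## 5 CONCLUSION

On a finite bank, no semialgebraic evaluation determines a nonzero matched-KL gain without determining the reward up to equivalence and finitely many alternatives. For bounded linear classes, approximate identification needs a number of observations that is independent of dimension, and Theorem 4.3 gives the optimal rates.

The constant $L$ is exponential in the range $S$ and has not been optimized, so (5) may be numerically loose for pretrained RMs. Theorem 3.1 does not cover non-algebraic metrics such as logistic loss. All results concern exact Gibbs optimization with a fixed target.

## REFERENCES

Anonymous. What does static reward-model evaluation identify about downstream optimization? Submission to ICLR, 2027.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

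V. Blakaj and M. M. Wolf. Transcendental properties of entropy-constrained sets. *Annales Henri Poincaré*, 24, 2023.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

P. G. Constantine. *Active Subspaces*. SIAM, 2015.

M. Lamparth, D. Fein, A. Haupt, M. Hussing, and M. J. Kochenderfer. Reward bias substitution: Single-axis bias mitigations redirect optimization pressure. arXiv:2605.27996, 2026.

F. Lazzati and A. M. Metelli. Robustness in the face of partial identifiability in reward learning. In *ICLR*, 2026.

L. Monteiro Paes, N. Mackraz, B.-J. Theobald, and F. Danieli. Theoretical limits of language model alignment. arXiv:2605.07105, 2026.

N. Razin, Z. Wang, H. Strauss, S. Wei, J. D. Lee, and S. Arora. What makes a reward model a good teacher? An optimization perspective. In *NeurIPS*, 2025.

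J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. In *ICML*, 2023.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

X. Wen et al. Rethinking reward model evaluation: Are we barking up the wrong tree? In *ICLR*, 2025.

H. Zhang, H. Yue, B. Deng, Y. Zhu, J. He, and R. Qian. Scoring what matters: Exact feedback reduction for language model comparison. arXiv:2611.31931, 2026.

## A PROOFS AND CONSTRUCTIONS

### A.1 Curves of constant gain

We use two published results.

**Ax's theorem** (Ax, 1971, Theorem 3, with one derivation). Let $y_1,\dots,y_q$, with $q\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then

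$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})\ge q+1.$$

**Nash decomposition** (Bochnak et al., 1998, Proposition 2.9.10 and Section 8.1). Every semialgebraic set is a finite disjoint union of points and submanifolds Nash diffeomorphic to open cubes. Nash functions are real analytic and algebraic over the field of rational functions.

Fix an anchor response $y_x$ for each prompt. Call a reward *normalized* if it vanishes at every anchor and has Euclidean norm one. Each equivalence class in $\mathcal R_\rho$ has exactly one normalized member, and normalization is continuous and semialgebraic.

**Lemma A.1.** *Let $s\mapsto r(s)\in\mathcal R_\rho$ be an injective Nash curve of normalized rewards on an open interval. If $G_\rho(r(s))$ is constant, then every $r(s)$ is inert.*

*Proof.* By the implicit function theorem, $t(s)=t_{r(s)}$ is analytic. Put $\theta(s)=t(s)r(s)$. This curve is injective and vanishes at the anchors, so the policies $\pi_{\theta(s)}$ are distinct.

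*Step 1: coordinates.* Modulo constants, the functions $\theta_{xy}$ generate a nonzero, finitely generated, torsion-free abelian group. Choose integer combinations $\alpha_1,\dots,\alpha_m$ of them that represent a basis. Then

$$\theta_{xy}=n_{xy}^\top\alpha+c_{xy},\qquad n_{xy}\in\mathbb Z^m,\quad c_{xy}\in\mathbb R.\tag{7}$$

Let $E_i=e^{\alpha_i}$. The partition functions and joint probabilities are

$$Z_x(E)=\sum_y\pi_0(y\mid x)e^{c_{xy}}E^{n_{xy}},\qquad \mu_{xy}(E)=\frac{D_X(x)\pi_0(y\mid x)e^{c_{xy}}E^{n_{xy}}}{Z_x(E)}.$$

These are rational functions of $E$ whose denominators are positive on the positive orthant.

Among the functions $\log Z_x(E(s))$, choose a maximal family $\beta_1,\dots,\beta_p$ such that $(\alpha,\beta)$ is $\mathbb Q$-linearly independent modulo constants. The family may be empty. By maximality, there is a real affine function $\Lambda$ with $\mathbb E_x\log Z_x=\Lambda(\theta,\beta)$ along the curve. The KL constraint becomes

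$$\langle\theta,\mu(E)\rangle-\Lambda(\theta,\beta)=\rho.\tag{8}$$

Since $e^{\beta_i}\in\mathbb C(E)$, Ax's theorem applied to $(\alpha,\beta)$ gives

$$\operatorname{trdeg}\mathbb C(\theta,E,\beta)\ge m+p+1.\tag{9}$$

*Step 2: the KL constraint removes a degree of freedom.* Let $d_\theta=\operatorname{trdeg}\mathbb C(\theta)$ and $d_E=\operatorname{trdeg}\mathbb C(E)$. We claim that

$$\operatorname{trdeg}\mathbb C(\theta,E,\beta)\le d_\theta+d_E+p-1.\tag{10}$$

Let $Y$, $Y_\theta$, $Y_E$ be the complex Zariski closures of the curves $(\theta,E,\beta)$, $\theta$, $E$. They are irreducible, because analytic functions on an interval form an integral domain. Their dimensions are the corresponding transcendence degrees.

The irreducible variety $Y_\theta\times Y_E\times\mathbb C^p$ contains $Y$. If (10) fails, the two have the same dimension and hence coincide. After clearing denominators, (8) is a polynomial identity on $Y$. It therefore holds at $(\theta(s),E(s'),\beta(s))$ for all $s,s'$, where it reads

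$$\mathbb E_x\mathbb E_{\pi_{\theta(s')}}\log\frac{\pi_{\theta(s)}}{\pi_0}=\rho.$$

Subtracting this from $K(\theta(s'))=\rho$ gives $\mathbb E_xD_{\rm KL}(\pi_{\theta(s')}\|\pi_{\theta(s)})=0$. This contradicts the distinctness of the policies and proves (10).

*Step 3: counting.* Equations (9) and (10) give $d_\theta+d_E\ge m+2$. The coordinates of $r$ are algebraic over $\mathbb C(s)$, so those of $\theta$ are algebraic over $\mathbb C(s,t)$, and $d_\theta\le2$. Also $d_E\le m$. Hence $d_\theta=2$ and $d_E=m$.

By (7), each $c_{xy}$ equals $t(s)$ times an integer combination of coordinates of $r(s)$. If some $c_{xy}$ were nonzero, $t$ would be algebraic over $\mathbb C(s)$, forcing $d_\theta\le1$. Thus every $c_{xy}$ is zero.

The rational function $\langle r_G,\mu(E)\rangle$ is constant along the curve. Since $d_E=m$, the $E_i$ are algebraically independent, so this rational function is identically constant. Because the $c_{xy}$ vanish, its value at $(e^{a\alpha_i(s)})_i$ is $U(a\theta(s))$ for every real $a$. Comparing with $a=0$ shows that $r(s)$ is inert. ∎

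### A.2 Identification on semialgebraic feasible sets

**Proof of Theorem 3.1.** Let $\bar F$ be the normalized image of $F$. It is semialgebraic, and $G_\rho$ is constant on it. By Nash decomposition, all but finitely many of its points lie on injective Nash curves in $\bar F$. These points are inert by Lemma A.1. This proves the first assertion, and statement 1 follows because inert rewards have zero gain.

If $F$ is connected, then $\bar F$ is a single point or has no isolated points. In the second case, each exceptional point is a limit of inert rewards, and so is inert by continuity. The converse implications in both statements are immediate. ∎

**Proof of Corollary 3.2.** Since $\Sigma\succ0$, equivalence classes are positive rays in $\mathbb R^d$. We have $w_0\ne0$ because $w_0\in\mathcal R_\rho$. If $\ker A\ne\{0\}$, then $W$ contains $w_0+v$ with $0\ne v\perp w_0$, and this is not equivalent to $w_0$. As $W$ is connected and contains a non-inert reward, the gain is not identified. If $\ker A=\{0\}$, then $W$ is a point. ∎

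**Proof of Corollary 3.3.** The set $\mathcal R_\rho$ is open and $G_\rho$ is continuous, so the candidate set contains an open ball $O$ on which $G_\rho\ne0$. By Theorem 3.1, each fiber in $O$ of an identifying evaluation lies in finitely many rays, and so has dimension at most one. The dimension of the domain of a semialgebraic map is at most that of its image plus the largest fiber dimension, by semialgebraic triviality (Bochnak et al., 1998, Theorem 9.3.2). Hence $d\le k+1$.

Conversely, $w/\|w\|_\infty$ determines the gain and lies on one of the $2d$ facets of a cube. Assign it to the first facet containing it, and map the facets affinely onto disjoint cubes in $\mathbb R^{d-1}$. This is a semialgebraic evaluation that identifies the gain. ∎

### A.3 Remainder bounds at matched KL

We prove Theorem 4.1. Put $\kappa=e^S$, and let $f$ have within-prompt range at most $S$. For $0\le s\le1$, the ratio $\pi_f/\pi_{sf}$ lies in $[\kappa^{-1},\kappa]$. Also $\pi_f/\pi_0\le\chi$. A variance is the least mean squared distance to a constant, so

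$$\kappa^{-1}V_{sf}(h)\le V_f(h)\le\kappa V_{sf}(h),\qquad V_f(h)\le\chi\|h\|_0^2.\tag{11}$$

The function $r_G-\lambda f$ in (3) is a regression residual, so

$$V_f(r_G-\lambda f)\le V_f(r_G)\le B_G^2/4.\tag{12}$$

**First-order bound.** Let $r_s=r+sh$. Optimize $r_s$ until either the KL distance reaches $\rho$ or the strength reaches $T$, and let $\gamma(s)$ be the resulting gain. Then $\gamma(0)=G_\rho(r)$ and $\gamma(1)=G_\rho(r')$.

Near a point where $K(Tr_s)<\rho$, we have $\gamma(s)=U(Tr_s)-U(0)$. Near a point where $K(Tr_s)>\rho$, we have $\gamma(s)=G_\rho(r_s)$. At a point of equality, both functions are differentiable and agree, and nearby $\gamma$ equals one or the other.

By (1) and implicit differentiation, their derivatives are $TC_{Tr_s}(r_G,h)$ and $D_{r_s}(h)$. By (11), (12) and Cauchy–Schwarz, both are at most $\frac12B_GT\sqrt\chi\|h\|_0$ in absolute value. Thus $\gamma$ is continuous and all its Dini derivatives obey this bound, which proves (4).

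**Change in optimization strength.** Let $\nu(f)=\sqrt{2K(f)}$. By (1), $\nu(f)^2=2\int_0^1sV_{sf}(f)\,ds$. Hence

$$\kappa^{-1}V_f(f)\le\nu(f)^2\le\min\{\kappa V_f(f),\ \kappa\|f\|_0^2,\ S^2/4\}.\tag{13}$$

Where $\nu>0$, we have $\partial_h\nu=C_f(f,h)/\nu$. Equations (11) and (13) give

$$|\partial_h\nu(f)|\le\kappa\|h\|_0,\qquad \frac d{ds}\nu(sr)\ge\kappa^{-1}\|r\|_0\quad(0<s\le T).\tag{14}$$

On a segment of positive $\|\cdot\|_0$-length, $\nu$ vanishes at most once. It is therefore $\kappa$-Lipschitz in $\|\cdot\|_0$ on the functions of range at most $S$.

Write $t=t_r$, $t'=t_{r'}$ and $\nu_0=\sqrt{2\rho}$. Since $\nu(tr)=\nu(t'r')$,

$$\kappa^{-1}|t'-t|\,\|r\|_0\le|\nu(t'r)-\nu(tr)|=|\nu(t'r)-\nu(t'r')|\le\kappa T\|h\|_0.$$

For $\Delta=t'r'-tr=t'h+(t'-t)r$, it follows that

$$\|\Delta\|_0\le2\kappa^2T\|h\|_0,\qquad |t'-t|\le\kappa^{5/2}T^2\|h\|_0/\nu_0.\tag{15}$$

The second bound uses $\nu_0\le\sqrt\kappa\,T\|r\|_0$, which follows from (13).

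**Second-order bound.** Let $f=tr$ and $f_s=f+s\Delta$. Let a tilde denote within-prompt centering under $\pi_{f_s}$. Differentiating (1) gives

$$\frac{d^2}{ds^2}U(f_s)=\mathbb E_x\mathbb E_{\pi_{f_s}}[\tilde r_G\tilde\Delta^2],\qquad \frac{d^2}{ds^2}K(f_s)=\mathbb E_x\mathbb E_{\pi_{f_s}}[(1+\tilde f_s)\tilde\Delta^2].$$

Their absolute values are at most $B_G\kappa\|\Delta\|_0^2$ and $(1+S)\kappa\|\Delta\|_0^2\le\kappa^2\|\Delta\|_0^2$, respectively. By (12) and (13), $|\lambda|\le B_G\sqrt\kappa/(2\nu_0)$ and $2\nu_0\le\kappa$. The function $Q(s)=U(f_s)-\lambda K(f_s)$ therefore satisfies

$$|Q''(s)|\le B_G\kappa^{5/2}\|\Delta\|_0^2/\nu_0.$$

Both endpoints have KL distance $\rho$, so $Q(1)-Q(0)=G_\rho(r')-G_\rho(r)$. Since $C_f(r_G-\lambda f,r)=0$,

$$Q'(0)=t'C_f(r_G-\lambda f,h),\qquad |Q'(0)-D_r(h)|\le\tfrac12B_G\sqrt\kappa\,|t'-t|\,\|h\|_0.$$

Taylor's theorem and (15) bound the left side of (5) by

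$$\big(2\kappa^{13/2}+\tfrac12\kappa^3\big)\frac{B_GT^2\|h\|_0^2}{\sqrt{2\rho}}\le L\|h\|_0^2.\qquad∎$$

### A.4 Bounds on the sharp interval

**Proof of Theorem 4.2.** Write a feasible vector as $w_0+z+v$, with $z\in N_j$ and $v=P_jv$. Choose $\hat z\in Z$ with $\|z-\hat z\|_2\le\delta$ and $\|\hat z\|_2\le\|z\|_2$. The vector $w_0+\hat z+v$ is feasible, and its gain differs from that of $w_0+z+v$ by at most $H\delta$.

Since $\|r_v\|_0^2\le R^2\sigma_{j+1}$, Equation (5) gives

$$|G_\rho(w_0+\hat z+v)-G_\rho(w_0+\hat z)-b_\rho(w_0+\hat z)^\top v|\le\eta.$$

This holds for every $\hat z\in Z$ and every $v=P_jv$ with $\|v\|_2^2\le R^2-\|\hat z\|_2^2$. Over these $v$, the linear term ranges exactly over $[-\Gamma(\hat z),\Gamma(\hat z)]$. Bounding it gives the outer inequalities in (6). Choosing $v$ to attain its extremes gives the inner ones.

For the size bound, take $j=\min\{n,\lfloor LR^2\operatorname{tr}\Sigma/\varepsilon\rfloor\}$ and use $\sigma_{j+1}\le\operatorname{tr}\Sigma/(j+1)$. If $j=0$ or $H=0$, take $Z=\{0\}$. Otherwise put $\delta=\varepsilon/H$, and let $Z$ consist of the points of the ball on the cubic lattice of spacing $\delta/\sqrt j$. Rounding each coordinate toward zero verifies the required property. ∎

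**Checking reachability.** The same decomposition and the Lipschitz bound on $\nu$ show that every $w\in W$ reaches $\rho$ by strength $T$ whenever

$$\min_{z\in Z}\nu(Tr_{w_0+z})-e^ST\big(\delta\sqrt{\sigma_1}+R\sqrt{\sigma_{j+1}}\big)\ge\sqrt{2\rho}.$$

### A.5 Selecting score differences

The next lemma adapts the barrier method of Batson et al. (2012). Dimension-free selection bounds of this type are known (Cohen et al., 2016). We give a direct proof of the form we need.

**Lemma A.2.** *Let $\tau=\operatorname{tr}\Sigma$. There is a matrix $A$ of at most $k$ score differences such that $v^\top\Sigma v\le\frac{2\tau}{k+2}\|v\|_2^2$ for all $v\in\ker A$.*

*Proof.* Assume $\tau>0$. For a subspace $N$, let $\Sigma_N$ be the compression of $\Sigma$ to $N$, and define

$$\Psi(N,s)=\operatorname{tr}[\Sigma_N(I-s\Sigma_N)^{-1}].$$

After $i$ selections, let $N$ be the kernel of the selected rows and let $s=i/(2\tau)$. We maintain $I-s\Sigma_N\succ0$ and $\Psi(N,s)\le\tau$. Both hold for $i=0$. If $\Sigma_N=0$, we stop.

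Otherwise put $\gamma=1/(2\tau)$ and $s'=s+\gamma$. For each eigenvalue $\sigma$ of $\Sigma_N$, the number $y=\sigma/(1-s\sigma)$ is at most $\tau$. Thus $1-s'\sigma=(1-s\sigma)(1-\gamma y)>0$. The number $y'=\sigma/(1-s'\sigma)$ satisfies $y\le y'\le2y$ and $y'-y=\gamma yy'$. Summing over eigenvalues gives

$$\sum y'\le2\tau,\qquad \Psi(N,s')\le\tau+\gamma\sum y'^2.\tag{16}$$

Let $M=(I-s'\Sigma_N)^{-1}$, so that $\Psi(N,s')=(\operatorname{tr}M-\dim N)/s'$. For $0\ne a\in N$, the inverse of the compression of $M^{-1}$ to $N\cap a^\perp$, extended by zero, is $M-Maa^\top M/(a^\top Ma)$. Using $M-I=s'\Sigma_NM$, we obtain

$$\Psi(N\cap a^\perp,s')=\Psi(N,s')-\frac{a^\top\Sigma_NM^2a}{a^\top Ma}.\tag{17}$$

Take $a=P_N(\phi(x,Y)-\phi(x,Y'))/\sqrt2$, where $x\sim D_X$ and $Y,Y'$ are independent reference responses. Then $\mathbb E[aa^\top]=\Sigma_N$. The numerator in (17) has mean $\sum y'^2$, and the denominator has mean $\sum y'\le2\tau$. Some outcome with $a\ne0$ therefore has ratio at least $\gamma\sum y'^2$. By (16), selecting that score difference preserves the invariant.

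After $k$ steps, every eigenvalue satisfies $\sigma/(1-s\sigma)\le\tau$ with $s=k/(2\tau)$. This rearranges to $\sigma\le2\tau/(k+2)$. ∎

**Proof of Theorem 4.3(a) and (b).** Pinsker's and Jensen's inequalities give $|G_\rho|\le\sqrt{\rho/2}$, so every width is at most $\sqrt{2\rho}$.

The normalization gives $\tau\le1/2$. With $A$ from Lemma A.2, any two candidates with the same observations differ by a reward $h$ with $\|h\|_0^2\le4/k$. Equation (4) bounds their gain difference by $T\sqrt{\chi/k}$, which proves (a).

For (b), every feasible $w'$ satisfies

$$|G_\rho(w')-G_\rho(w_*)-b_\rho(w_*)^\top(w'-w_*)|\le4L/k.$$

The added observation fixes the linear term. The width is thus at most $8L/k\le16e^{7T}\sqrt\rho\,\xi^2$. ∎

### A.6 A bank attaining the lower bounds

We prove Theorem 4.3(c). Give prompt $0$ weight $1/2$, and give each of the prompts $1,\dots,2k$ weight $1/(4k)$. The responses are $y=\pm1$, with equal probability. Set $\phi(i,y)=ye_i/2$ and $r_G(i,y)=y/2$, where $e_0,\dots,e_{2k}$ are the standard basis vectors.

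On one prompt, a tilt with coefficient $s$ has gain $\frac12\tanh(s/2)$ and KL distance

$$J(s)=\int_0^s\frac z4\operatorname{sech}^2(z/2)\,dz.$$

The function $J$ is even and increasing on $[0,\infty)$. Since $\operatorname{sech}^2$ decreases on $[0,\infty)$ and $\operatorname{sech}^2(1/2)>3/4$,

$$J(s)\le\frac{s^2}8,\qquad J(s)\ge\frac{3s^2}{32}\ \ (|s|\le1),\qquad J(qs)\ge q^2J(s)\ \ (0\le q\le1).$$

Define $a>0$ by $J(a)=2\rho$. As $4\rho<3/32\le J(1)$, we have $a<1$ and $16\rho\le a^2\le64\rho/3$. The candidate $w=(a/T)e_0$ has squared norm below $1/2$. It reaches $\rho$ at strength $T$, with gain $\frac14\tanh(a/2)$.

Consider any $v$ with $v_0=0$ and $|v_i|\le1/(2\sqrt k)$, with equality for at least $k$ indices. Then $\|v\|_2^2\le1/2$. The candidates $w\pm v$ belong to $\mathcal W_T$ and reach $\rho$ at a common strength $qT$, with $0<q<1$. Their KL constraint and gains are

$$\rho=\tfrac12J(qa)+\frac1{4k}\sum_iJ(qTv_i),\tag{18}$$

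$$G_\rho(w\pm v)=\tfrac14\tanh(qa/2)\pm\frac1{8k}\sum_i\tanh(qTv_i/2).\tag{19}$$

Put $\zeta=qT/(2\sqrt k)$. Equation (18) gives $J(\zeta)\le4\rho$, so $\zeta<1$.

**Arbitrary linear observations.** Choose $v$ to be a vertex of the nonempty polytope

$$\{v:\ v_0=0,\ Av=0,\ \|v\|_\infty\le1/(2\sqrt k)\}.$$

There are $2k$ free coordinates and at most $k$ equations from $A$, so at least $k$ coordinate bounds are attained. By (18),

$$\rho\ge q^2\rho+\frac{3\zeta^2}{128}=q^2\rho\Big(1+\frac{3\xi^2}{512}\Big).$$

Hence $1-q\ge(1-q^2)/2\ge\frac3{1030}\min\{1,\xi^2\}$. By (19), one of $w\pm v$ has gain at most $\frac14\tanh(qa/2)$. Both give the same observations as $w$, so

$$\operatorname{wid}(A,w)\ge\tfrac14\big(\tanh\tfrac a2-\tanh\tfrac{qa}2\big)\ge\tfrac3{32}a(1-q)\ge\tfrac1{1000}\sqrt\rho\,\min\{1,\xi^2\}.$$

**Individual scores and score differences.** At least $k$ of the prompts $1,\dots,2k$ are not queried. Set $v_i=1/(2\sqrt k)$ on exactly $k$ of them, and $v_i=0$ elsewhere. Then $Av=0$. Using $q^2\rho=4\zeta^2/\xi^2$ in (18),

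$$\rho\le\frac43q^2\rho+\frac{\zeta^2}{32}=\zeta^2\Big(\frac{16}{3\xi^2}+\frac1{32}\Big)\le\frac{6\zeta^2}{\min\{1,\xi^2\}}.$$

Comparing $w+v$ with $w-v$ in (19) gives

$$\operatorname{wid}(A,w)\ge\tfrac14\tanh(\zeta/2)\ge\tfrac3{32}\zeta\ge\tfrac1{30}\sqrt\rho\,\min\{1,\xi\}.\qquad∎$$

## B RELATED WORK

**Partial identification of rewards.** Skalse et al. (2023) and Lazzati & Metelli (2026) study the downstream consequences of reward ambiguity. The closest work is Anonymous (2027), to which we owe the model, the derivative (3), the support-function form of the local interval, and the use of covers at matched KL. We add the exact finite-KL criterion, a dimension-free enclosure of the sharp interval, and optimal observation counts.

**Predicting the outcome of optimization.** Monteiro Paes et al. (2026) express the gain at a fixed strength as a reference-policy covariance with the exponentiated reward. That statistic is not semialgebraic, so it is consistent with Theorem 3.1. They also prove a fixed-strength $L^2$ Lipschitz bound, of which (4) is a matched-KL analogue. Lamparth et al. (2026) obtain an impossibility result for audit scores by constructing different reference policies. Our criterion applies to each fixed finite reference and target. Zhang et al. (2026) characterize the scores needed to reproduce sample means and covariances when comparing already trained policies. In their setting the policies do not depend on the queried scores.

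**Transcendence of entropy constraints.** Blakaj & Wolf (2023) prove non-semialgebraicity results for entropy-constrained sets of states. Our feasible sets are semialgebraic in reward coordinates, and the KL constraint enters through an unknown rescaling. Counting transcendence degrees with Ax's theorem is a standard method in functional transcendence. The step specific to this problem is (10).

**Approximation from partial information.** The width in Section 4.3 is a local diameter of information in the sense of Traub et al. (1988). Restricting a search to leading eigendirections is familiar from active-subspace methods (Constantine, 2015). Squaring the error of a pilot estimate by one linear correction is the principle behind one-step estimators (van der Vaart, 1998). Theorem 4.1 makes these ideas applicable when each feasible reward has its own optimization strength.
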